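\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\SetArgSty{textrm}
\usepackage[numbers]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\cD}{\mathcal{D}}

\allowdisplaybreaks

\title{\bf The Exact Price of EF1 for Three or More Agents\\ with Additive Ternary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much social welfare must be given up to allocate indivisible items in a way that is envy-free up to one item (EF1), when the agents have normalized additive valuations with item values in a common set $\{0,b,a\}$, where $a>b>0$. For every number $n\geq 3$ of agents, we prove that the price of EF1 is exactly $\max_{k\in[n]} \frac{nk}{n+k(k-1)}$, and we give a polynomial-time algorithm that meets this bound. In particular, the price is $6/5$ for $n=3$, which closes the gap between $1.2$ and $1.256$ left by Kyropoulou and Voudouris.
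\end{abstract}

\textbf{Keywords:} Fair division; Price of EF1; Ternary valuations

\section{Introduction}
Giving every item to an agent who values it most is efficient, but it can leave some agents with almost nothing. Fairness requirements rule out such outcomes at some cost in total value, and measuring this cost is a basic question in fair division; see \citep{survey} for an overview of the area. For indivisible items and envy-freeness up to one item, the order of growth of the cost is understood, and exact values have been obtained for two agents. In this paper we find the exact value for every larger number of agents in the ternary model of \citet{KV}.

\subsection{The General Model}\label{sec:model}
An instance consists of a set $N=[n]$ of {\em agents} and a set $M$ of $m$ {\em indivisible items}. Agent $i$ has a value $v_i(g)\geq 0$ for each item $g$, and her valuation is {\em additive}: $v_i(B)=\sum_{g\in B}v_i(g)$ for $B\subseteq M$. The instance is {\em ternary} if there are numbers $a>b>0$, shared by all agents, such that every $v_i(g)$ lies in $\{0,b,a\}$. As in \citep{KV}, valuations are always {\em normalized}, meaning that $v_i(M)$ is the same number $T>0$ for every $i$. We ignore items that are worthless to everybody, since they affect neither fairness nor welfare.

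An {\em allocation} $\mathbf{A}=(A_i)_{i\in N}$ gives pairwise disjoint bundles of items to the agents. It is {\em complete} if every item is in some bundle. We use the following fairness notion, which goes back to \citet{LMMS} and \citet{Budish}.

\begin{definition}
An allocation $\mathbf{A}$ is {\em envy-free up to one item} (EF1) if $v_i(A_i)\geq \min_{g\in A_j}v_i(A_j\setminus\{g\})$ for all agents $i,j$ with $A_j\neq\varnothing$.
\end{definition}

Efficiency is measured by the {\em social welfare} $\SW(\mathbf{A})=\sum_{i\in N}v_i(A_i)$. We write $\OPT$ for its maximum over all allocations of a given instance.

\begin{definition}
The {\em price of EF1} for a class of instances is the supremum, over the instances in the class, of
\[
\frac{\OPT}{\max\{\SW(\mathbf{A}) : \mathbf{A}\text{ is EF1}\}}.
\]
\end{definition}

Our class consists of all normalized additive ternary instances with $n$ agents, so the supremum also ranges over $a$, $b$ and $m$.

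For normalized additive valuations with unrestricted values, \citet{Bei} proved a lower bound of $\Omega(\sqrt n)$ and \citet{Barman} proved an upper bound of the same order. With two agents the price is $8/7$ \citep{Bei,Li}. The work closest to ours is that of \citet{KV}, who considered ternary instances. They showed that the $\Omega(\sqrt n)$ bound survives this restriction, that the price is $12/11$ for $n=2$, and that it lies between $6/5$ and approximately $1.256$ for $n=3$.

\subsection{Our Contribution}
We settle the case of three agents, together with all the remaining ones. Define
\[
P_n=\max_{k\in[n]}\frac{nk}{n+k(k-1)}.
\]

\begin{theorem}\label{thm:main}
For every $n\geq3$, the price of EF1 for $n$ agents with normalized additive ternary valuations is exactly $P_n$. In every such instance, a complete EF1 allocation with social welfare at least $\OPT/P_n$ can be computed in polynomial time.
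\end{theorem}

The maximum is attained at any $k$ with $k(k-1)\leq n\leq k(k+1)$. We have $P_n\leq n/(2\sqrt n-1)$, with equality when $n$ is a perfect square. The first values are as follows.
\begin{center}
\begin{tabular}{c cccccccc}
\toprule
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10\\
\midrule
$P_n$ & $6/5$ & $4/3$ & $10/7$ & $3/2$ & $21/13$ & $12/7$ & $9/5$ & $15/8$\\
\bottomrule
\end{tabular}
\end{center}
Since $P_2=1<12/11$, the case $n=2$ treated in \citep{KV} is the only exception to the formula. It is also essential that the agents share the levels $a$ and $b$. Indeed, if $v_1=(\frac12,\frac12,0)$ and $v_2=v_3=(\varepsilon,\varepsilon,1-2\varepsilon)$, then no EF1 allocation gives both of the first two items to agent $1$, and the welfare ratio tends to $4/3>P_3$ as $\varepsilon\to0$.

The lower bound (Section~\ref{sec:lower}) is a simple extension of known constructions. The main work is the upper bound (Section~\ref{sec:upper}), which uses a round-robin procedure with two features. First, an agent does not pick a particular item. She reserves the right to some item of a given value, and items are matched to reservations only at the end. Second, when $a\geq 2b$, an agent who has run out of $a$-valued items sits out one round for each such item that she has reserved. This gives the others time to secure the items that they value more than she does.

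\subsection{Other Related Work}
The study of the price of fairness began with \citet{Bertsimas} and \citet{Caragiannis}. For convex utility sets with equal maximum utilities, \citet{Bertsimas} showed that the proportionally fair solution retains a $(2\sqrt n-1)/n$ fraction of the optimal welfare, and \citet{Cao} obtained the tight fraction for every $n$. The trade-off between $k$ and $n/k$ that defines $P_n$ is familiar from these results. They rely on convexity, however, and do not give bounds for EF1 allocations of indivisible items, as the example above illustrates. The approximability of the best EF1 welfare is studied by \citet{Bu}.

The idea of fixing how much an agent receives while leaving open which items she receives is not new. \citet{Katta} use flows in this way to handle ties in the probabilistic serial rule. The Yankee Swap algorithm of \citet{Viswanathan} combines round-robin with augmenting paths for matroid rank valuations, and \citet{Cousins} extend it to bivalued submodular valuations. Our reservations follow the same principle. The three-agent algorithm of \citet{KV} also uses matchings, but it commits to the matched items in each round.

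\section{A Lower Bound for $n$ Agents}\label{sec:lower}
We use a few agents with disjoint interests and many agents who like all items equally. This pattern appears in \citep{Caragiannis,Bei,KV}, and for $n=3$ and $k=2$ the instance below is the one in \citep{KV}.

\begin{theorem}\label{thm:lower}
For $n\geq3$ agents with normalized additive ternary valuations, the price of EF1 is at least $P_n$.
\end{theorem}

\begin{proof}
The term $k=1$ in the definition of $P_n$ equals $1$, so fix $k\in\{2,\dots,n\}$. Let $a=k$ and $b=1$, and split $kn$ items into $k$ groups of size $n$. Agent $i\leq k$ has value $k$ for each item of the $i$-th group and $0$ for the rest. The other $n-k$ agents have value $1$ for every item. All agents have total value $kn$, and $\OPT=k^2n$.

In an EF1 allocation, the first $k$ agents hold at most $k^2$ items in total. This is clear if each of them holds at most $k$. If one of them holds more, then each of the last $n-k$ agents must hold at least $k$ items, which leaves at most $kn-k(n-k)=k^2$. The social welfare is therefore at most $k\cdot k^2+(kn-k^2)$, and the price of EF1 is at least
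\[
\frac{k^2n}{k^3+kn-k^2}=\frac{nk}{n+k(k-1)}. \qedhere
\]
\end{proof}

\section{An Upper Bound for Three or More Agents}\label{sec:upper}
From now on we scale the values so that $a=1$ and $0<b<1$. Let
\[
H_i=\{g:v_i(g)=1\},\qquad L_i=\{g:v_i(g)=b\},\qquad
\rho=\begin{cases}2&\text{if } b\leq 1/2,\\ 1&\text{if } b>1/2.\end{cases}
\]
Note that $\rho b\leq1$. Agent $i$ can make {\em high requests}, whose {\em range} is $H_i$, and {\em low requests}, whose range is $L_i$. A collection of requests is {\em feasible} if they can be matched to distinct items, each within its range.

Our algorithm, {\sc Delayed-Reservations} (DR), is given as Algorithm~\ref{alg:DR}. Each round has a high phase followed by a low phase. A request is {\em accepted} if it is feasible together with all previously accepted requests, and is {\em rejected} otherwise.

\begin{algorithm}[ht]
\caption{\sc Delayed-Reservations (DR)}
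\label{alg:DR}
$x_i\gets0$ and $y_i\gets0$ for each $i\in N$\;
\For{$t=1,\dots,2m+1$}{
  \tcp{high phase of round $t$}
  \For{each $i\in N$ with $x_i=t-1$}{
    Agent $i$ makes a high request; if it is accepted, $x_i\gets x_i+1$\;
  }
  \tcp{low phase of round $t$}
  \For{each $i\in N$ with $\rho x_i+y_i=t-1$}{
    Agent $i$ makes a low request; if it is accepted, $y_i\gets y_i+1$\;
  }
}
Match all accepted requests to distinct items in their ranges\;
Let $A_i^H$ and $A_i^L$ be the items matched to the high and low requests of $i$, respectively\;
\Return $\mathbf{A}=(A_i^H\cup A_i^L)_{i\in N}$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $n\geq3$ agents with normalized additive ternary valuations, DR computes in polynomial time a complete EF1 allocation whose social welfare $\ALG$ satisfies $\OPT/\ALG\leq P_n$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give Theorem~\ref{thm:main}. We first establish fairness (Section~\ref{sec:fair}). We then describe where welfare is lost (Section~\ref{sec:structure}), and bound the loss separately for $b>1/2$ and $b\leq1/2$ (Sections~\ref{sec:large} and~\ref{sec:small}).

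\subsection{The Allocation is EF1}\label{sec:fair}
Below, $x_i$ and $y_i$ denote the final values of the counters, and
\[
e_i=\rho x_i+y_i,\qquad\text{so that}\qquad |A_i|\leq e_i\leq 2m.
\]
The high requests of $i$ are accepted in rounds $1,\dots,x_i$, and her next one is rejected in round $x_i+1$. Her low requests are accepted in rounds $\rho x_i+1,\dots,e_i$, and her next one is rejected in round $e_i+1$. She makes no other requests.

At any moment of the execution, call a set $C$ of items {\em tight} if exactly $|C|$ of the requests accepted so far have their range inside $C$. By feasibility there can never be more, so a tight set stays tight. An item is {\em closed} if it belongs to a tight set, and a set is closed if all its items are.

\begin{lemma}\label{lem:closed}
\begin{enumerate}[label=(\roman*)]
\item A request is rejected if and only if its range is closed when it is made.
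\item Suppose that item $g$ is closed at some moment. Then the final matching assigns $g$ to a request whose range is closed at that moment. In particular, if $g\in A_j^H$ (respectively, $g\in A_j^L$), then no high (respectively, low) request of $j$ is accepted afterwards.
\end{enumerate}
\end{lemma}

\begin{proof}
In any matching of the accepted requests, a set $C$ is tight exactly when all its items are matched to requests with range inside $C$. Hence a union of tight sets is tight, and so the set $C^*$ of all closed items is tight. A new request with range inside $C^*$ must therefore be rejected. Conversely, if a request is rejected, then Hall's theorem gives a set $C$ that contains the ranges of more than $|C|$ requests, counting the new one. The earlier requests are feasible, so $C$ is tight and contains the range of the new request. This proves (i).

For (ii), the $|C^*|$ requests with range inside $C^*$ occupy all of $C^*$ in the final matching. The last assertion then follows from (i).
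\end{proof}

The set $H_i$ is closed when the high request of $i$ is rejected in round $x_i+1$, and $L_i$ is closed when her low request is rejected in round $e_i+1$. Since the high phase of a round comes before its low phase, Lemma~\ref{lem:closed}(ii) gives, for all agents $i$ and $j$,
\begin{align}
A_j^L\cap H_i\neq\varnothing &\implies e_j\leq x_i, \label{eq:LH}\\
A_j^H\cap H_i\neq\varnothing &\implies x_j\leq x_i+1, \label{eq:HH}\\
A_j^L\cap L_i\neq\varnothing &\implies e_j\leq e_i+1, \label{eq:LL}\\
A_j^H\cap L_i\neq\varnothing &\implies x_j\leq e_i+1. \label{eq:HL}
\end{align}

\begin{lemma}\label{lem:EF1}
DR runs in polynomial time and returns a complete EF1 allocation.
\end{lemma}

\begin{proof}
There are at most $m+2n$ requests, and each is decided by a bipartite matching computation. Every item lies in some $H_i$ or $L_i$, so it is eventually closed, and it is allocated by Lemma~\ref{lem:closed}(ii). Now fix two agents $i$ and $j$, and note that $v_i(A_i)=x_i+by_i\geq\max\{x_i,be_i\}$.

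\medskip\noindent{\bf Case 1: $A_j^L$ meets $H_i$.}
By \eqref{eq:LH}, $v_i(A_j)\leq|A_j|\leq e_j\leq x_i\leq v_i(A_i)$.

\medskip\noindent{\bf Case 2: $A_j$ does not meet $H_i$.}
The bundle $A_j$ contains at most $e_i+1$ items of $L_i$. This follows from \eqref{eq:LL} if $A_j^L$ meets $L_i$, and from \eqref{eq:HL} otherwise. After removing one such item, if there is any, the value of the bundle for $i$ is at most $be_i\leq v_i(A_i)$.

\medskip\noindent{\bf Case 3: $A_j^H$ meets $H_i$, but $A_j^L$ does not.}
Take $g\in A_j^H\cap H_i$. If $A_j^L$ does not meet $L_i$, then $v_i(A_j\setminus\{g\})\leq x_j-1\leq x_i$ by \eqref{eq:HH}. Otherwise, \eqref{eq:HH} and \eqref{eq:LL} yield
\begin{align*}
v_i(A_j\setminus\{g\})&\leq x_j+by_j-1=be_j+(1-\rho b)x_j-1\\
&\leq b(e_i+1)+(1-\rho b)(x_i+1)-1=v_i(A_i)-(\rho-1)b\leq v_i(A_i). \qedhere
\end{align*}
\end{proof}

\subsection{The Structure of the Welfare Loss}\label{sec:structure}
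Let $c_n=1-1/P_n$. Since $1-\frac{n+k(k-1)}{nk}=(1-\frac1k)(1-\frac kn)$, we have
\begin{equation}\label{eq:cn}
c_n\geq\Big(1-\frac1k\Big)\Big(1-\frac kn\Big)\qquad\text{for every integer }k\geq1,
\end{equation}
the right-hand side being negative for $k>n$. It remains to prove that $\OPT-\ALG\leq c_n\OPT$.

Call an item $g$ {\em misplaced} if it lies in some $A_j^L$ and in some $H_i$. For each misplaced item, fix one such agent $i$ and call her its {\em claimant}. Let $z_j$ be the number of misplaced items in $A_j$, and let $Z=\sum_jz_j$. Every other item is held by an agent who values it most, so
\[
\OPT-\ALG=(1-b)Z.
\]
We may assume that $Z>0$.

Let $r$ be the last round such that no misplaced item is closed at the start of its low phase. By Lemma~\ref{lem:closed}(ii), a misplaced item cannot be closed before the first low request is accepted, so round $1$ has this property. Round $2m+1$ does not, because no request is accepted in it, and thus all items are closed when it starts. Hence $1\leq r\leq2m$. Choose a misplaced item that is closed at the start of the low phase of round $r+1$, and let $p$ be the agent who holds it. We will evaluate the total $T$ from the viewpoint of $p$.

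Let $S$ be the set of agents $i$ for whom $H_i$ is not closed at the start of the low phase of round $r$. Let $\cD$ consist of the misplaced items and the items in $\bigcup_{i\in S}A_i^H$. For each agent $i$, define
\[
h_i=|A_i\cap\cD|,\qquad J_i=v_p(A_i\setminus\cD),\qquad
Y_i=\begin{cases}z_i&\text{if }e_i>r,\\0&\text{otherwise.}\end{cases}
\]
Thus $h_i=x_i+z_i$ for $i\in S$, and $h_i=z_i$ for $i\notin S$. For $i\in S$, let $d_i$ be $x_i$ plus the number of items whose claimant is $i$. Finally, set
\[
X=\sum_{i\in S}x_i,\qquad D=|\cD|=X+Z,\qquad J=\sum_{i\in N}J_i,\qquad Y=\sum_{i\in N}Y_i,\qquad V=D+J.
\]

\begin{lemma}\label{lem:structure}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item If $j$ holds a misplaced item with claimant $i$, then $x_j<e_j\leq x_i$.
\item Every claimant is in $S$, and $x_i\geq r$ for all $i\in S$. Moreover, $p\notin S$ and $\rho x_p+1\leq e_p\leq r$.
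\item $\sum_{i\in S}d_i=D$, and $d_i\leq T$ for all $i\in S$. Moreover, $\OPT\geq V$ and $T\leq J+b(D-Y)$.
\item $J_i=0$ for all $i\in S$, and $z_i+\rho J_i\leq e_i$ for all $i\in N$.
\item If $\rho J_i>r$, then $A_i^H$ meets $H_p$ and $J_i=v_p(A_i^H)\leq x_i\leq x_p+1$. Consequently, $J_i\leq r$ for all $i\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the moment at which the low phase of round $r$ starts.

(a) This is \eqref{eq:LH}, together with $y_j\geq1$.

(b) No misplaced item is closed at $\tau$, so all claimants are in $S$. By Lemma~\ref{lem:closed}(i), we have $x_i\geq r$ for $i\in S$, and $x_i\leq r$ for $i\notin S$. By the choice of $p$ and Lemma~\ref{lem:closed}(ii), the set $L_p$ is closed at the start of the low phase of round $r+1$. A second application of Lemma~\ref{lem:closed}(ii) gives
\begin{equation}\label{eq:Lp}
A_i^L\cap L_p\neq\varnothing\implies e_i\leq r.
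\end{equation}
As $y_p\geq1$, it follows that $\rho x_p+1\leq e_p\leq r$. Hence the high request of $p$ is rejected in round $x_p+1\leq r$. So $H_p$ is closed at $\tau$, that is, $p\notin S$.

Because $H_p$ is closed at $\tau$, it contains no misplaced item, and therefore meets no set $A_i^L$. If it meets $A_i^H$, then $H_i$ is closed at $\tau$ by Lemma~\ref{lem:closed}(ii), so $i\notin S$. We record that
\begin{equation}\label{eq:Hp}
H_p\cap\cD=\varnothing\qquad\text{and}\qquad H_p\cap A_i^L=\varnothing\ \text{ for all }i\in N.
\end{equation}

(c) The sets of items counted by the numbers $d_i$ partition $\cD$, and those counted by $d_i$ lie in $H_i$. This gives the first two claims. Giving these items to $i$ for each $i\in S$, and all remaining items to $p$, yields welfare $D+J=V$. By \eqref{eq:Lp} and \eqref{eq:Hp}, agent $p$ has value at most $b$ for each item of $\cD$, and value $0$ for those counted by $Y$. Hence $T=J+v_p(\cD)\leq J+b(D-Y)$.

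(d) Let $i\in S$. Then $A_i\setminus\cD\subseteq A_i^L$. If $A_i^L\neq\varnothing$, then $e_i>x_i\geq r$, so $v_p(A_i^L)=0$ by \eqref{eq:Lp} and \eqref{eq:Hp}. Thus $J_i=0$. For an arbitrary agent $i$, \eqref{eq:Hp} gives $J_i\leq x_i+b(y_i-z_i)$. Since $\rho b\leq1$, we get $\rho J_i\leq e_i-z_i$.

(e) Suppose that $\rho J_i>r$. By (d), $i\notin S$ and $e_i>r$. As before, $v_p(A_i^L)=0$, so $J_i=v_p(A_i^H)\leq x_i$. If $A_i^H$ did not meet $H_p$, we would have $\rho J_i\leq\rho bx_i\leq r$. Hence it does, and $x_i\leq x_p+1$ by \eqref{eq:HH}. The last claim follows from $x_p+1\leq r$.
\end{proof}

In the next two subsections, the labels (a)--(e) refer to the parts of Lemma~\ref{lem:structure}.

\subsection{The Case $b>1/2$}\label{sec:large}
Here $\rho=1$, and the term $k=2$ of \eqref{eq:cn} already covers the loss.

\begin{lemma}\label{lem:large}
If $n\geq3$ and $b>1/2$, then $(1-b)Z\leq\frac12\big(1-\frac2n\big)V\leq c_n\OPT$.
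\end{lemma}

\begin{proof}
The second inequality follows from \eqref{eq:cn} and (c). For the first, rename the agents so that $S=\{1,\dots,|S|\}$ and $x_1\geq\dots\geq x_{|S|}$. By (a) and (b), every agent $i$ with $z_i>0$ satisfies $x_i<e_i\leq x_1$. In particular, $z_1=0$.

\medskip\noindent{\bf Case 1: $|S|=1$.}
We have $h_1+J_1=x_1$. For $i\neq1$ we have $h_i+J_i\leq x_1$, by (d) if $z_i>0$, and by $J_i\leq r\leq x_1$ if $z_i=0$. Thus $V\leq nx_1$, and $Z=D-x_1\leq D-V/n$. Moreover, (c) gives $D=d_1\leq T\leq J+bD$, so $(1-b)D\leq V-D$. With $\lambda=D/V$, we obtain
\[
\frac{(1-b)Z}{V}\leq\min\Big\{\frac12,\frac{1-\lambda}{\lambda}\Big\}\Big(\lambda-\frac1n\Big).
\]
The right-hand side is increasing for $\lambda\leq2/3$. For $\lambda\geq2/3$ it equals $1+\frac1n-\lambda-\frac1{n\lambda}$, which is decreasing because $n\lambda^2>1$. Its maximum is therefore $\frac13-\frac1{2n}$, and this is at most $\frac12-\frac1n$ for $n\geq3$.

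\medskip\noindent{\bf Case 2: $|S|\geq2$.}
We bound $2(z_i+J_i)$ for each agent.
\begin{itemize}
\item For agent $1$ it is $0$.
\item For agent $2$ we have $J_2=0$. If $z_2>0$, then $r<x_2+z_2\leq e_2\leq x_1$. In all cases, $z_2=Y_2\leq x_1-x_2$, and so $2(z_2+J_2)\leq x_1-x_2+Y_2$.
\item For agent $p$ we have $2(z_p+J_p)\leq2e_p\leq2r\leq2x_2$.
\item For any other agent $i$ we have $2(z_i+J_i)\leq x_1+x_2+Y_i$. Indeed, if $Y_i=0$, then $z_i=0$ or $e_i\leq r$, and either way $z_i+J_i\leq r\leq x_2$ by (d) and (e). If $Y_i>0$, then $z_i+J_i\leq e_i\leq x_1$, and also $z_i+J_i\leq Y_i+r\leq Y_i+x_2$.
\end{itemize}
Adding up,
\begin{equation}\label{eq:count}
2Z+2J\leq(n-2)(x_1+x_2)+Y.
\end{equation}
Let $X'=X-x_1-x_2$ and $D'=D-d_1-d_2$. We claim that $D'\leq(n-2)X'$. Both sides vanish if $|S|=2$. Otherwise, by (a), an agent $j$ who holds an item with claimant in $S\setminus\{1,2\}$ satisfies $x_j<e_j\leq x_3$. So $j\notin\{1,2,3\}$, and she holds at most $x_3$ items. Hence $D'\leq X'+(n-3)x_3\leq(n-2)X'$.

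Put $\Gamma=Y-2J-D'$. The claim and \eqref{eq:count} give
\begin{equation}\label{eq:Gamma1}
nZ-(n-2)D=2Z-(n-2)X\leq\Gamma.
\end{equation}
By (c) and $2b>1$, we also have $D-D'=d_1+d_2\leq2T\leq2J+2bD-Y$, which rearranges to
\begin{equation}\label{eq:Gamma2}
2(1-b)D\leq D-\Gamma.
\end{equation}
If $Z\leq(1-2/n)D$, the lemma follows from $1-b<1/2$ and $D\leq V$. Otherwise $Z/D>1-2/n\geq1/n$, and $\Gamma>0$ by \eqref{eq:Gamma1}. Using \eqref{eq:Gamma2} and then \eqref{eq:Gamma1}, we conclude that
\[
2(1-b)Z\leq Z-\Gamma\cdot\frac ZD\leq Z-\frac\Gamma n\leq\Big(1-\frac2n\Big)D\leq\Big(1-\frac2n\Big)V. \qedhere
\]
\end{proof}

\subsection{The Case $b\leq1/2$}\label{sec:small}
Now $\rho=2$. We will bound the relative loss by $(1-1/\kappa)(1-1/q)$ for two real numbers with $\kappa q\leq n$. By \eqref{eq:cn}, this suffices if $\kappa$ is an integer. In general, the next lemma shows that the bound can exceed $c_n$ only when the slack $n-\kappa q$ is small. The delays in the algorithm will then rule this out.

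\begin{lemma}\label{lem:numeric}
Let $n\geq3$, and let $\kappa,q>1$ be real numbers such that $\varphi=n-\kappa q\geq0$ and $(1-1/\kappa)(1-1/q)>c_n$. Put $k=\lfloor\kappa\rfloor$, $\delta=\kappa-k$ and $\theta=\delta/(1+\delta)$. Then $\delta>0$ and
\begin{align}
\varphi&<q\theta(1-\delta)=q\delta(1-2\theta), \label{eq:phi1}\\
\varphi&<4\theta(1-2\theta), \label{eq:phi2}\\
\varphi&<7/16. \label{eq:phi3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:cn}, $(1-1/\kappa)(n-n/q)>(1-1/t)(n-t)$ for every integer $t\geq1$. Substituting $n/q=\kappa+\varphi/q$ and multiplying by $\kappa$ turns this into $(\kappa-1)\varphi/q<(\kappa-t)(n/t-\kappa)$. The choices $t=k$ and $t=k+1$ give
\begin{equation}\label{eq:two}
0\leq\frac{(\kappa-1)\varphi}{q}<\min\Big\{\delta\Big(\frac nk-\kappa\Big),\ (1-\delta)\Big(\kappa-\frac n{k+1}\Big)\Big\}.
\end{equation}
In particular, $\delta>0$ and $n<(k+1)\kappa$. We now prove \eqref{eq:phi1} together with
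\[
\varphi<\psi:=\frac{6\delta(1-\delta)}{(1+\delta)(2+\delta)}.
\]

Suppose that $k=1$. Then $n<2\kappa<4$, so $n=3$. The second term in \eqref{eq:two} gives $\varphi<q(1-\delta)(\delta-\frac12)/\delta$. Since $(\delta-\frac12)(1+\delta)\leq\delta^2$, this implies \eqref{eq:phi1}. Then $\varphi<\psi$ follows from $q\leq3/(1+\delta)\leq6/(2+\delta)$.

Suppose that $k\geq2$, and let $K=k(k+1)$. We claim that
\begin{equation}\label{eq:K}
(\kappa-1)\varphi<\delta(1-\delta)\cdot\min\{q,K/\kappa\}.
\end{equation}
If $n\leq K$, this follows from the first term in \eqref{eq:two}, as $n/k-\kappa\leq1-\delta$ and $q\leq n/\kappa\leq K/\kappa$. If $n>K$, we use the second term. Here $\kappa-\frac n{k+1}\leq\delta$, and
\[
q\Big(\kappa-\frac n{k+1}\Big)\leq\frac n\kappa\Big(\kappa-\frac n{k+1}\Big)\leq\frac{K\delta}{\kappa},
\]
because the middle expression is decreasing in $n$ for $n\geq\kappa(k+1)/2$, and $K\geq\kappa(k+1)/2$. This proves \eqref{eq:K}. Since $\kappa-1\geq1+\delta$, we obtain \eqref{eq:phi1}. Furthermore,
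\[
\frac{\kappa(\kappa-1)}{K}=1-(1-\delta)\Big(\frac2{k+1}+\frac{\delta}{k(k+1)}\Big)
\]
is increasing in $k$ for fixed $\delta$, so it is at least its value $(1+\delta)(2+\delta)/6$ at $k=2$. Hence \eqref{eq:K} also gives $\varphi<\psi$.

Finally, \eqref{eq:phi2} holds because $\psi\leq4\delta(1-\delta)/(1+\delta)^2=4\theta(1-2\theta)$. The inequality $\psi<7/16$ is equivalent to $103\delta^2-75\delta+14>0$, and this quadratic has negative discriminant. So \eqref{eq:phi3} holds as well.
\end{proof}

\begin{lemma}\label{lem:small}
If $n\geq3$ and $b\leq1/2$, then $(1-b)Z\leq c_n\OPT$.
\end{lemma}

\begin{proof}
Define
\[
\kappa=\frac VT,\qquad q=\frac DX,\qquad R=\frac Tq,\qquad\varphi=n-\kappa q.
\]
By (c), $(1-b)D\leq V-T$, so $\kappa>1$. Also $q>1$, as $Z>0$. It follows that
\begin{equation}\label{eq:loss}
\frac{(1-b)Z}{\OPT}\leq\frac{(1-b)D}{V}\cdot\frac ZD\leq\Big(1-\frac1\kappa\Big)\Big(1-\frac1q\Big).
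\end{equation}
Assume for contradiction that the right-hand side exceeds $c_n$. Since $X\geq r|S|$ and $D\leq T|S|$, we have $R\geq r$.

We first distribute the slack $\varphi$ among the agents. Let
\[
U=\sum_{i\in S}x_i(T-d_i)\geq0\qquad\text{and}\qquad w_i=h_i+2J_i\quad\text{for }i\in N.
\]
In the sum $\sum_{i\in S}x_i(d_i-x_i)$, a misplaced item with claimant $i$ and holder $j$ contributes $x_i$, which is at least $e_j$ by (a). Hence
\[
RD=TX=U+\sum_{i\in S}x_id_i\geq U+\sum_{i\in S}x_i^2+\sum_{i\in N}z_ie_i.
\]
For $i\in S$ we have $w_i=h_i$ and $x_i^2+z_ie_i\geq x_i^2+z_i(2x_i+z_i)=h_iw_i$. For $i\notin S$ we have $h_i=z_i$ and $w_i\leq e_i$ by (d), so $z_ie_i\geq h_iw_i$. Both estimates use $\rho=2$. Therefore $RD\geq U+\sum_{i\in N}h_iw_i$.

Set $F_i=h_iw_i-2Rh_i+R^2-RJ_i$. Since $\sum_ih_i=D$ and $V/R=\kappa q$, we get
\begin{equation}\label{eq:budget}
U+\sum_{i\in N}F_i\leq nR^2-R(D+J)=\varphi R^2.
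\end{equation}
Completing the square in two ways gives
\begin{align}
F_i&=(h_i+J_i-R)^2+J_i(R-J_i) \label{eq:F1}\\
&=(w_i-R)^2-2J_i(w_i-R)+RJ_i. \label{eq:F2}
\end{align}
As $J_i\leq r\leq R$, every $F_i$ is nonnegative. Thus $\varphi\geq0$, and Lemma~\ref{lem:numeric} applies; let $k$, $\delta$ and $\theta$ be as defined there. All terms on the left of \eqref{eq:budget} are nonnegative, so any selection of them gives a lower bound on $\varphi R^2$. Note also that $F_i=(h_i-R)^2$ and $h_i\geq x_i$ for $i\in S$. We distinguish three cases.

\medskip\noindent{\bf Case 1: $x_i=1$ for all $i\in S$.}
Then $r=1$ and $X=|S|$. By (a), an agent with $z_i>0$ has $e_i=1$ and holds a single item. An agent with $z_i=0$ has $h_i=1$ and $J_i=0$ if she is in $S$, and has $h_i=0$ and $J_i\leq1$ otherwise. So $h_i+J_i\leq1$ for all $i$, and $V\leq n$. Let $s=\max_{i\in S}d_i$, which is an integer with $s\leq T$. Then $q\leq s$ and $\kappa\leq n/s$. The right-hand side of \eqref{eq:loss} is thus at most $(1-s/n)(1-1/s)\leq c_n$, a contradiction.

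\medskip\noindent{\bf Case 2: $x_i\geq2$ for some $i\in S$, and $J_\ell>R/2$ for some agent $\ell$.}
We show that $\varphi\geq7/16$, contrary to \eqref{eq:phi3}. Write $x=x_p$. We have $\ell\notin S$ by (d), and $J_\ell\leq x_\ell\leq x+1$ by (e). Together with (b), this yields
\[
2x+1\leq e_p\leq r\leq R<2J_\ell\leq2x+2.
\]
Hence $e_p=2x+1$. So $A_p^L$ consists of one item, which is misplaced, and $J_p=x$. In particular, $\ell\neq p$.

Suppose first that $x\geq1$. The function $u\mapsto u(R-u)$ is decreasing for $u\geq R/2$, so \eqref{eq:F1} gives
\[
\varphi\geq\frac{F_p+F_\ell}{R^2}\geq\frac xR\Big(1-\frac xR\Big)+\frac{x+1}R\Big(1-\frac{x+1}R\Big).
\]
The right-hand side is concave in $1/R$, so it suffices to check the endpoints $R=2x+1$ and $R=2x+2$. There it equals
\[
\frac12-\frac1{2(2x+1)^2}\geq\frac49\qquad\text{and}\qquad\frac12-\frac1{4(x+1)^2}\geq\frac7{16},
\]
respectively.

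Suppose now that $x=0$, so that $1\leq R<2$. By (e), $A_\ell^H$ is a single item of $H_p$, and $J_\ell=x_\ell=1$. If $h_\ell\geq1$, then $e_\ell\geq3$, and by (a) some $i\in S$ has $x_i\geq3$. Then
\[
\varphi R^2\geq F_i+F_\ell\geq(3-R)^2+(R-1)=2+(2-R)(3-R)>\frac{R^2}2.
\]
If $h_\ell=0$, take $i\in S$ with $x_i\geq2$. Then
\[
\varphi R^2\geq F_i+F_\ell\geq(2-R)^2+R(R-1)=\frac7{16}R^2+\Big(\frac54R-2\Big)^2\geq\frac7{16}R^2.
\]

\medskip\noindent{\bf Case 3: $J_i\leq R/2$ for all $i\in N$.}
We first show that $r>\theta R$. Otherwise $h_p+J_p\leq e_p\leq r\leq\theta R$, and \eqref{eq:F1} gives
\[
\varphi\geq\frac{F_p}{R^2}\geq(1-\theta)^2=4\theta(1-2\theta)+(1-3\theta)^2,
\]
contrary to \eqref{eq:phi2}.

Next, $|S|\leq k$. Otherwise, as $D\leq V=\kappa T$, we would have
\[
\varphi R^2\geq U\geq r(|S|T-D)\geq\theta R(k+1-\kappa)T=q\theta(1-\delta)R^2,
\]
contrary to \eqref{eq:phi1}. Hence $D\leq kT$ and $J=V-D\geq\delta T$. So $\gamma=J/R$ satisfies $\gamma\geq q\delta>0$, and \eqref{eq:phi1} implies
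\begin{equation}\label{eq:gamma1}
\varphi<\gamma(1-2\theta).
\end{equation}
By \eqref{eq:F1} and the case assumption, $F_i\geq RJ_i/2$ for all $i$. Thus $\gamma/2\leq\varphi<7/16$, and in particular $\gamma<1$.

We now claim that
\begin{equation}\label{eq:gamma2}
\varphi\geq\gamma-\gamma^2/2.
\end{equation}
Let $\ell$ maximize $w_\ell$ over $N\setminus S$, which contains $p$, and put $u=w_\ell-R$. Recall that $\sum_{i\notin S}J_i=J$. If $u\leq0$, then \eqref{eq:F2} gives $\varphi R^2\geq\sum_{i\notin S}F_i\geq RJ$, as needed. If $u>0$, then \eqref{eq:F2} gives
\[
\sum_{i\notin S}F_i\geq u^2-2Ju+RJ.
\]
Moreover, $h_\ell=w_\ell-2J_\ell\geq u>0$, so $\ell$ holds a misplaced item. Its claimant $j\in S$ satisfies $h_j\geq x_j\geq e_\ell\geq w_\ell=R+u$, and so $F_j\geq u^2$. Altogether,
\[
\varphi R^2\geq2u^2-2Ju+RJ\geq RJ-J^2/2,
\]
which proves \eqref{eq:gamma2}.

Comparing \eqref{eq:gamma1} and \eqref{eq:gamma2} shows that $\gamma>4\theta$. Since $\gamma<1$ and the right-hand side of \eqref{eq:gamma2} is increasing on $[0,1]$, we get $\varphi>4\theta-8\theta^2=4\theta(1-2\theta)$. This contradicts \eqref{eq:phi2} and finishes the last case.
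\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:EF1} gives the running time, completeness and EF1. If there is no misplaced item, then $\ALG=\OPT$. Otherwise, Lemmas~\ref{lem:large} and~\ref{lem:small} give
\[
\ALG=\OPT-(1-b)Z\geq(1-c_n)\OPT=\frac{\OPT}{P_n}. \qedhere
\]
\end{proof}

\end{document}
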